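\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of Boundedness for Saturated Nussbaum-Type Gains
with Semibounded Arguments and Arbitrary Control Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiao, Peng, Wen and Huang introduced bounded Nussbaum-type gains for agents
with arbitrary unknown control directions. Their main theorem asserts that,
for suitable gain parameters, one Lyapunov inequality containing all the gains
forces all their arguments to be bounded. This paper gives a short proof,
under a weaker parameter condition, when each argument is semibounded, that
is, bounded on at least one side. First, every agent is assigned its own
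barrier by a greedy choice from a geometric sequence, and one estimate shows
that no barrier is reached. Next, semiboundedness is shown to be automatic for
their adaptive controller. Under the parameter condition, this yields
consensus on a connected undirected graph whenever the regressors stay
bounded. Finally, examples show that the added hypotheses cannot be dropped.
In particular, the main theorem as originally printed, without
semiboundedness, is false for two or more agents. Our theorem covers every
instance in which its conclusion is true.
\end{abstract}

\section{Introduction}

A consensus protocol brings the states of several agents into agreement using
only information from neighbors \cite{OM}. When the sign with which an input
acts is unknown, a standard remedy is the oscillating gain of Nussbaum
\cite{Nus}. In a network every agent has such a gain, with its own adaptive
argument, and all the gains enter one Lyapunov inequality. The difficulty is
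that their contributions may cancel.

Chen, Li, Ren and Wen \cite{CLRW} resolved this difficulty for identical
unknown directions, and partially unknown directions were treated in
\cite{CWL}. Huang \textit{et al.} \cite{HWWZ,HSW} allowed arbitrary directions
by giving the gains different frequencies, so that there are intervals on
which all contributions have the same sign. Wang, Wen and Guo \cite{WWG}
likewise construct a sequence along which the contributions reinforce one
another. Another criterion, recorded in \cite[Definition~1 and Lemma~3]{YWY},
requires unbounded gains and nondecreasing arguments.

Gains of growing amplitude can produce large input peaks. For this reason
Chen \textit{et al.} \cite{CLZ} proposed saturated gains, whose oscillations
grow in length instead. Qiao, Peng, Wen and Huang \cite{QPWH} combined
saturation with different frequencies. Their main result is the boundedness
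theorem \cite[Theorem~3.5]{QPWH}, from which they derive a consensus theorem.
Their argument is the only one we know for these gains. It constructs a common
interval on which all the signed primitives are sufficiently negative, using
two lemmas, a corollary and an appendix of arcsine estimates. It then
distinguishes cases by sign and by which arguments have entered the interval.

The printed statement needs one correction. It allows arbitrary real
arguments, whereas its proof treats positive arguments and declares negative
ones similar. Arguments that oscillate without bound in both directions are
left out, and for them the statement is false as soon as there are two agents
(Example~\ref{ex:spiral}). With two or more agents we therefore assume that
each argument is bounded on one side, which may depend on the agent. The
conclusion itself implies this assumption, so no true instance of the theorem
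is lost.

This paper makes three contributions.
(i) We prove the corrected theorem without a common interval. Each agent
receives its own barrier, and only the depths of these barriers are compared.
(ii) The proof needs a weaker parameter condition than \cite{QPWH}. In
particular, it needs no upper bound on the control coefficients.
(iii) We show that the controller of \cite{QPWH} always has semibounded
arguments. Under the parameter condition, we deduce consensus for regressors
that remain bounded along the solution.

Several ingredients are inherited. The gains and the controller are those of
\cite{QPWH}. Integrating the inequality and weighing one deep trough against
the earlier peaks of the other agents comes from \cite{CLRW,QPWH}. Making
successive choices at separated scales is the idea behind the different
frequencies of \cite{HWWZ,HSW}. What is new here is to make these choices
among the \emph{values} of the primitives rather than among their arguments.

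Section~\ref{sec2} fixes the setting, and Section~\ref{sec3} contains the
entire proof of the boundedness theorem. Section~\ref{sec4} treats the closed
loop, Section~\ref{sec5} gives the counterexamples, and Section~\ref{sec6}
concludes.

\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{Graph Theory}

The agents $1,\dots,N$ are the vertices of a connected undirected graph with
weights $w_{ij}=w_{ji}\ge0$. Its Laplacian $L$ satisfies
\[
(Lx)_i=\sum_j w_{ij}(x_i-x_j),\qquad
x^TLx=\tfrac12\sum_{i,j}w_{ij}(x_i-x_j)^2 .
\]
By connectedness, the kernel of $L$ consists of the constant vectors. Thus a
bound on $x^TLx$ bounds all differences $x_i-x_j$, and $Lx\to0$ forces them to
tend to zero.

\subsection{Nussbaum Function}

Classically, a continuous function is of Nussbaum type if its mean over
$[0,s]$ has upper limit $+\infty$ and lower limit $-\infty$ as $s\to\infty$
\cite{Nus}. A bounded function has bounded means, so the saturated gains below
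do not have this property, contrary to \cite[Lemma~3.1]{QPWH}. We keep their
name but never use the property.

\subsection{Problem Formulation}

The agents obey
\begin{equation}\label{system}
\dot x_i=\varrho_iu_i+\psi_i(t,x_i)^T\theta_i,\qquad i=1,\dots,N,
\end{equation}
with scalar states $x_i$ and inputs $u_i$. The constants $\varrho_i\ne0$ have
arbitrary unknown signs, and the constant vectors $\theta_i$ are unknown. The
regressors $\psi_i$ are known, continuous, and locally Lipschitz in $x_i$.
Consensus means that $x_i(t)-x_j(t)\to0$ as $t\to\infty$ for all $i,j$. The
following standard fact is needed only in Section~\ref{sec4}.

\begin{lemma}[Barbalat; see {\cite[Lemma~8.2]{Kha}}]\label{barbalat}
If $g:[0,\infty)\to\mathbb R$ is uniformly continuous and $\int_0^tg$ has a
finite limit as $t\to\infty$, then $g(t)\to0$.
\end{lemma}

\section{Saturated Nussbaum Functions}\label{sec3}

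We recall the gains of \cite{QPWH}. Fix $a_N,T_N>0$, $b_N>1$ and an integer
$M\ge4$. For $i=N-1,\dots,1$ put
\begin{equation}\label{recursion}
b_i=b_{i+1}^M,\qquad a_i=\frac{b_{i+1}^{M-1}}{S_i}\,a_{i+1},\qquad
T_i=S_iT_{i+1},\qquad\text{where } S_i=\frac{b_{i+1}^M-1}{b_{i+1}-1}.
\end{equation}
It follows that $A=a_i(1-1/b_i)$ does not depend on $i$. For $n\ge0$, the
$n$-th \emph{segment} of agent $i$ is $[z_{i,n},z_{i,n+1}]$, where
$z_{i,n}=\pi T_i(b_i^n-1)/(b_i-1)$. It has length $\pi T_ib_i^n$. On this
segment the gain $N_i$ and its primitive $G_i(s)=\int_0^sN_i$ are
\begin{equation}\label{gain}
N_i(s)=(-1)^na_i\cos\frac{s-z_{i,n}}{T_ib_i^n},\qquad
G_i(s)=(-1)^na_iT_ib_i^n\sin\frac{s-z_{i,n}}{T_ib_i^n}.
\end{equation}
For negative $s$ set $N_i(s)=N_i(-s)$, so that $G_i$ is odd.

Given real constants $\varrho_i\ne0$ and $\eta_i$, define
\[
f_i(s)=\varrho_iG_i(s)+\eta_is,\qquad
h_{i,n}=|\varrho_i|a_iT_ib_i^n,\qquad
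\delta=\frac{\pi}{A}\max_i\frac{|\eta_i|}{|\varrho_i|}.
\]
On the $n$-th segment, $\varrho_iG_i$ is a sine arch of amplitude $h_{i,n}$.
If $n\ge1$ and this arch is negative, we call $h_{i,n}$ a \emph{depth} of
agent $i$, and we call the midpoint of the segment its \emph{barrier}. The
arches alternate in sign. Hence, whatever the sign of $\varrho_i$, the depths
of agent $i$ form a geometric sequence with ratio $b_i^2$.

\begin{lemma}\label{trough}
Let $\delta<1$, and let $d$ be a depth of agent $i$ with barrier $r$. Then
\[
f_i(r)\le-(1-\delta)d,\qquad f_i\le(1+\delta)\,d/b_i\ \text{ on }[0,r].
\]
\end{lemma}

\begin{proof}
For $m\ge0$ and $0\le s\le z_{i,m+1}$ we have
\[
|\varrho_iG_i(s)|\le h_{i,m},\qquad
|\eta_is|\le|\eta_i|\frac{\pi T_ib_i^{m+1}}{b_i-1}
=\frac{\pi|\eta_i|}{A|\varrho_i|}\,h_{i,m}\le\delta h_{i,m}.
\]
Write $d=h_{i,n}$. Since $\varrho_iG_i(r)=-d$, taking $m=n$ gives the first
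bound. Taking $m=n-1$ gives the second bound on $[0,z_{i,n}]$. It extends to
$[z_{i,n},r]$ because $f_i$ is convex there and $f_i(r)<0$.
\end{proof}

Our only requirement on the parameters will be
\begin{equation}\label{cond}
(N-1)(1+\delta)<(1-\delta)\,b_N ,
\end{equation}
which forces $\delta<1$. The next lemma serves only to check that the
hypotheses of \cite[Theorem~3.5]{QPWH} imply it.

\begin{lemma}\label{parameters}
Suppose that $0<\varrho_{\min}\le|\varrho_i|\le\varrho_{\max}$ and
$0<\eta_i\le\bar\eta$ for all $i$. Put
$\kappa=\frac{(N-1)\varrho_{\max}}{b_N}-\frac{\varrho_{\min}}2$ and
$\xi=\frac N{b_N-1}+\frac{N+4}6$. Then \eqref{cond} holds whenever
\begin{equation}\label{oldcond}
a_N>\max\Big\{\frac{2\bar\eta\pi}{\varrho_{\min}(b_N-1)},
-\frac{\bar\eta\pi\xi}{\kappa}\Big\},\qquad
b_N>2(N-1)\frac{\varrho_{\max}}{\varrho_{\min}}.
\end{equation}
\end{lemma}

\begin{proof}
Write $b=b_N$. We have $0<-\kappa\le\varrho_{\min}\frac{b-2N+2}{2b}$ and
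$\xi\ge\frac N{b-1}+\frac12=\frac{b+2N-1}{2(b-1)}$. Hence
\[
\delta\le\frac{\bar\eta\pi b}{a_N\varrho_{\min}(b-1)}
<\frac{-\kappa b}{\xi\varrho_{\min}(b-1)}
\le\frac{b-2N+2}{b+2N-1}\le\frac{b-N+1}{b+N-1},
\]
and this rearranges to \eqref{cond}.
\end{proof}

\begin{theorem}\label{main}
Let $N_i$ be the gains \eqref{gain}, and let $\varrho_i\ne0$, $\eta_i$ and $c$
be real constants. Assume \eqref{cond}; the hypotheses of
Lemma~\ref{parameters} suffice for this. Let $V\ge0$ and
$\chi_1,\dots,\chi_N$ be $C^1$ functions on $[0,t_f)$, where
$0<t_f\le\infty$, such that
\begin{equation}\label{ineq}
V(t)\le\sum_{i=1}^N\int_0^t\varrho_iN_i(\chi_i)\dot\chi_i\,d\tau
+\sum_{i=1}^N\int_0^t\eta_i\dot\chi_i\,d\tau+c,\qquad 0\le t<t_f .
\end{equation}
If $N\ge2$, assume also that each $\chi_i$ is bounded below or bounded above.
Then $V$, every $\chi_i$, and every integral in \eqref{ineq} are bounded on
$[0,t_f)$.
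\end{theorem}

\begin{proof}
With $C=c-\sum_if_i(\chi_i(0))$, inequality \eqref{ineq} reads
\begin{equation}\label{integrated}
0\le V(t)\le C+\sum_{i=1}^Nf_i(\chi_i(t)).
\end{equation}
Suppose that every $\chi_i$ is semibounded. Since $G_i$ is odd, negating
$\chi_i$, $\varrho_i$ and $\eta_i$ together changes neither
\eqref{integrated} nor $\delta$. We may therefore assume that $\chi_i\ge-K$
for all $i$ and some $K\ge0$.

\emph{Choice of the barriers.} Take a large depth $d_1$ of agent $1$. For
$i=1,\dots,N-1$, let $d_{i+1}$ be the largest depth of agent $i+1$ that does
not exceed $d_i$. Then
\begin{equation}\label{greedy}
d_i/b_{i+1}^2<d_{i+1}\le d_i .
\end{equation}
By induction these choices are possible for large $d_1$, and all the $d_i$ and
their barriers $r_i$ tend to infinity with $d_1$. As $b_i\ge b_{i+1}^3$,
\eqref{greedy} gives $d_i/b_i<d_{i+1}/b_{i+1}$. Consequently
\begin{equation}\label{nested}
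d_i\ge d_N\quad\text{and}\quad d_i/b_i\le d_N/b_N\qquad\text{for all }i.
\end{equation}
By \eqref{cond}, the number $\varepsilon=1-\delta-(N-1)(1+\delta)/b_N$ is
positive. Fix $d_1$ so large that $\varepsilon d_N>C$ and, for every $i$,
$r_i>\chi_i(0)$ and $f_i\le(1+\delta)d_i/b_i$ on $[-K,0]$.

\emph{No barrier is reached.} Otherwise, let $t$ be the first time at which
$\chi_k(t)=r_k$ for some $k$. At this time every $\chi_i$ lies in $[-K,r_i]$.
Lemma~\ref{trough}, \eqref{integrated} and \eqref{nested} then give the
contradiction
\begin{equation}\label{contradiction}
0\le C-(1-\delta)d_k+(1+\delta)\sum_{i\ne k}\frac{d_i}{b_i}
\le C-\varepsilon d_N<0 .
\end{equation}
Thus $-K\le\chi_i<r_i$ on $[0,t_f)$. Each integral in \eqref{ineq} is a
continuous function of $\chi_i(t)$, so it is bounded, and hence so is $V$.

If $N=1$, the sum in \eqref{contradiction} is empty and $K$ plays no role in
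it. The argument then shows that $\chi_1$ is bounded above in any case, so
semiboundedness need not be assumed.
\end{proof}

\begin{remark}
The proof never evaluates two primitives at a common point, which is why
Lemma~3.2, Corollary~3.3, Lemma~3.4 and the appendix of \cite{QPWH} are not
needed. Of the relations \eqref{recursion}, it uses only $a_i(1-1/b_i)=A$ and
$b_i\ge b_{i+1}^3$. Hence $M=3$ is allowed, and the $T_i>0$ may be chosen
independently of one another.
\end{remark}

\begin{remark}
Condition \eqref{cond} does not involve $\varrho_{\max}$. For $M\ge4$ its
dependence on $N$ can be removed as well. In that case \eqref{greedy} gives
$d_i/b_i<b_N^{-1}d_{i+1}/b_{i+1}$, so the sum in \eqref{contradiction} is at
most $d_N/(b_N-1)$. The same proof, with
$\varepsilon=1-\delta-(1+\delta)/(b_N-1)$, therefore works under the
alternative condition $(1-\delta)b_N>2$.
\end{remark}

\begin{remark}
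The gains are defined to be even in \cite{QPWH}, but the proof given there
calls them odd. If one does extend them oddly, with a jump at $0$, then
Theorem~\ref{main} holds without semiboundedness. Indeed, $G_i$ is then even,
so $f_i(\chi_i)\le\varrho_iG_i(|\chi_i|)+|\eta_i||\chi_i|$. From
\eqref{integrated} onward the proof uses only continuity of the arguments, and
it applies to the nonnegative functions $|\chi_i|$.
\end{remark}

\section{Consensus Control with Non-identical Unknown Control Directions}
\label{sec4}

With $e=Lx$ and constants $\zeta_i,\gamma_i>0$, the controller of \cite{QPWH}
is
\begin{equation}\label{control}
u_i=-N_i(\chi_i)v_i,\qquad v_i=e_i+\psi_i^T\hat\theta_i,\qquad
\dot{\hat\theta}_i=\zeta_i\psi_ie_i,\qquad \dot\chi_i=\gamma_ie_iv_i .
\end{equation}
Although $\dot\chi_i$ may change sign, these laws keep $\chi_i$ bounded below.
The added hypothesis of Theorem~\ref{main} therefore costs nothing here.

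\begin{theorem}\label{consensus}
Let the graph be connected and undirected, and let \eqref{cond} hold with
$\delta=\pi/(A\min_i|\varrho_i|)$. Consider a solution of \eqref{system} and
\eqref{control} with arbitrary initial values, on its maximal interval
$[0,t_f)$.
\begin{enumerate}
\item[(i)] All $\chi_i$, $\hat\theta_i$ and $x_i-x_j$ are bounded, and
$\int_0^{t_f}|e|^2\,dt<\infty$.
\item[(ii)] If every $\psi_i(t,x_i(t))$ is bounded on $[0,t_f)$, then
$t_f=\infty$, the inputs are bounded, and the agents reach consensus.
\end{enumerate}
\end{theorem}

\begin{proof}
The update laws give
\[
\frac{d}{dt}\Big(\chi_i-\frac{\gamma_i}{2\zeta_i}|\hat\theta_i|^2\Big)
=\gamma_ie_i^2\ge0,
\]
so $\chi_i(t)\ge\chi_i(0)-\gamma_i|\hat\theta_i(0)|^2/(2\zeta_i)$. Add the
accumulated squared error to the Lyapunov function of \cite{QPWH}:
\[
V=\frac12x^TLx+\sum_i\frac{|\hat\theta_i-\theta_i|^2}{2\zeta_i}
+\int_0^t|e|^2\,d\tau .
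\]
Then
\[
\dot V=\sum_ie_i\big(\varrho_iu_i+\psi_i^T\hat\theta_i+e_i\big)
=\sum_i\frac{1-\varrho_iN_i(\chi_i)}{\gamma_i}\,\dot\chi_i .
\]
Thus \eqref{ineq} holds with $c=V(0)$ and with $-\varrho_i/\gamma_i$ and
$1/\gamma_i$ in place of $\varrho_i$ and $\eta_i$. The $\gamma_i$ cancel in
$\delta$. By Theorem~\ref{main}, $V$ and all $\chi_i$ are bounded, which
proves (i).

Under the hypothesis of (ii), part (i) and $|N_i|\le a_i$ show that $u$ and
$\dot x$ are bounded. If $t_f$ were finite, the solution would stay in a
compact set, contradicting maximality. Finally, $e$ and $\dot e=L\dot x$ are
bounded, so $|e|^2$ is uniformly continuous. Lemma~\ref{barbalat} gives
$Lx\to0$, and consensus follows.
\end{proof}

\begin{remark}
The hypothesis of (ii) holds if the $\psi_i$ are bounded functions. By (i), it
also holds if they do not depend on $t$ and at least one state is bounded. In
\cite[Theorem~4.1]{QPWH} the states themselves are claimed to be bounded, with
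no assumption on the regressors. Example~\ref{ex:drift} shows that this claim
fails.
\end{remark}

\section{Examples}\label{sec5}

Both examples work for every choice of parameters allowed in \cite{QPWH}.

\begin{example}[Semiboundedness cannot be dropped]\label{ex:spiral}
Let $N\ge2$ and assume \eqref{cond}. The functions $f_1,f_2$ are continuous
and odd, and they are unbounded by Lemma~\ref{trough}. For $i=1,2$ and each
integer $n\ge0$, we can therefore choose a point $p_{i,n}$ of least modulus
with $f_i(p_{i,n})=n$. By oddness and the intermediate value theorem,
\[
|f_i(s)|\le n\qquad\text{for }|s|\le|p_{i,n}| .
\]
Moreover, $p_{i,0}=0$ and $|p_{i,n}|$ increases to infinity with $n$.

Keep $\chi_3,\dots,\chi_N$ at zero, and move $\chi_1$ and $\chi_2$ in turn,
starting from zero. During $[2n,2n+1]$, move $\chi_1$ monotonically from
$p_{1,n}$ to $p_{1,n+1}$ while $\chi_2$ rests. During $[2n+1,2n+2]$, move
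$\chi_2$ monotonically from $p_{2,n}$ to $p_{2,n+1}$ while $\chi_1$ rests. We
take the motions smooth and constant near integer times, so that both
functions are $C^\infty$.

Throughout $[2n,2n+2]$, the resting argument contributes at least $n$ to
$\sum_if_i(\chi_i)$, and the moving one contributes at least $-(n+1)$. Hence
\eqref{ineq} holds on $[0,\infty)$ with $V\equiv0$ and $c=1$, although
$\chi_1$ and $\chi_2$ are unbounded. A change of time gives the same example
with finite $t_f$. Thus \cite[Theorem~3.5]{QPWH} is false as printed for
every $N\ge2$.
\end{example}

\begin{example}[The states need not be bounded]\label{ex:drift}
Give all agents the same scalar regressor $\psi(x_i)$, and take $\theta_i=1$,
$\hat\theta_i(0)=0$ and $x_i(0)=1$. The closed-loop solution has $e=0$,
$\hat\theta_i=0$, $u_i=0$, constant $\chi_i$, and $\dot x_i=\psi(x_i)$. For
$\psi\equiv1$ we obtain $x_i(t)=1+t$, so even bounded regressors do not give
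bounded states. For $\psi(x)=x^2$ we obtain $x_i(t)=1/(1-t)$, so the
hypothesis of Theorem~\ref{consensus}(ii) cannot simply be omitted.
\end{example}

\section{Conclusion}\label{sec6}

For semibounded arguments, the boundedness theorem for the saturated gains of
\cite{QPWH} follows from an estimate for a single gain, a greedy choice of
depths, and a first hitting time. The original parameter conditions can be
replaced by the weaker inequality \eqref{cond}. Semiboundedness cannot be
dropped for two or more agents, but the adaptive laws supply it. Under
\eqref{cond}, consensus on a connected undirected graph follows whenever the
regressors remain bounded along the solution.

\end{document}
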